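# The Cost of Nested Jurisdiction in an Epistemic Translation of BAN Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern, van der Meyden, and Pucella interpret BAN logic in a logic of knowledge, time, and probability with quantifiers over strings. Their translation grows exponentially when the jurisdiction operator is nested. We ask how far it can be shortened without changing its meaning. For a BAN formula with $n$ nested belief and jurisdiction operators, $c$ of them for jurisdiction, we give an equivalent formula whose syntax tree has $O(n2^c)$ nodes, in place of $O(n4^c)$. With three agents and $n\ge 4c$, this is optimal in the worst case up to a constant factor, even if the biconditional is made a primitive connective. With two agents, the worst case is still exponential in their language, but a primitive biconditional brings it down to $O(n^2)$. These lower bounds allow unrestricted use of quantifiers, time, and probability, and hold in systems where no message is ever sent.

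## 1 Introduction

Much of the appeal of BAN logic [3] is that it lets a protocol designer say who is trusted about what. It does so with the jurisdiction operator: $i\ \mathbf{controls}\ F$ says that agent $i$ is an authority on $F$. Halpern, van der Meyden, and Pucella [7] (HMP below) explain this and the other BAN operators by translating them into a logic of knowledge, time, and probability. They read $i\ \mathbf{controls}\ F$ as saying that $i$ believes $F$ exactly when $F$ is true. As they point out, their translation is linear as long as jurisdiction is not nested, and exponential in general.

HMP give no lower bound, and there is a good reason to doubt that one exists. The growth comes from writing the same subformula more than once, and their logic has quantifiers over strings. In first-order logic, quantifiers over a domain with two elements suffice to make one copy of a subformula do the work of many, so such repetition can be removed at polynomial cost [2, 5]. The known succinctness results for epistemic logic do not rule out the same trick here, since they concern propositional languages.

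In this paper, we show that whether the trick works depends on the number of agents and on the choice of Boolean connectives. Write $\mathcal L$ for HMP's language, whose connectives are $\neg$ and $\wedge$, and $\mathcal L^{\Leftrightarrow}$ for its extension by a primitive biconditional. Consider BAN formulas with at most $n$ nested belief and jurisdiction operators, $c$ of which are for jurisdiction. The worst-case size of the shortest formula equivalent to HMP's translation is as follows.

| Agents named by the operators | In $\mathcal L$ | In $\mathcal L^{\Leftrightarrow}$ |
|---|---|---|
| one | $O(1)$ | $O(1)$ |
| two | at least $2^{c/5}$ (for $c=5N$, $n=7N$), at most $O(n2^c)$ | $O(n^2)$ |
| three or more (for $n\ge 4c$) | $\Theta(n2^c)$ | $\Theta(n2^c)$ |

The formulas that are hard for three agents are simple. They iterate the pattern
$$3\ \mathbf{believes}\ 2\ \mathbf{controls}\ 1\ \mathbf{believes}\ F,$$
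which says that agent 3 trusts agent 2 on the question of whether agent 1 believes $F$.

Roughly speaking, a quantifier can choose which question a subformula is asked, but it cannot choose whose knowledge operator the subformula sits under. We build systems in which the same information must be obtained through two different agents, so that two copies are needed. When there are only two agents, the agents simply alternate, and this argument is unavailable. What a quantifier still cannot do is turn a box into a diamond. A biconditional can, and this accounts for the middle row of the table.

## 2 The Logic and the Translation

### 2.1 Syntax and semantics

We review the parts of [7] that we need. There is a fixed finite set of agents. *Messages* are terms built by pairing and encryption from plaintexts, keys, nonces, agent names, and formulas. We assume that there are infinitely many nonces.

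The atomic formulas are the primitive propositions, among them $\mathit{good}$, together with
$$\mathsf{sent}_i(s),\quad \mathsf{recv}_i(s),\quad \mathsf{extract}_i(\mathbf m),\quad [\mathbf m]=s,\quad s\sqsubseteq s'.$$
Here $\mathbf m$ is a message, and $s$ and $s'$ are strings or string variables. We also count $\mathit{true}$ and $\mathit{false}$ as atomic. The language $\mathcal L$ closes these under $\neg$, $\wedge$, $K_i$, $\Pr_i(\cdot)\ge\alpha$, $\exists x$, and four temporal operators (next, previous, always in the future, and always in the past).

The *size* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, where an atomic formula counts as one node. The abbreviations $\vee$, $\Rightarrow$, and $\forall$ cost only a constant factor. Expanding $\Leftrightarrow$ duplicates both arguments, which is why we distinguish $\mathcal L$ from $\mathcal L^{\Leftrightarrow}$.

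Formulas are evaluated at *points* $(r,m)$ of a system, where $r$ is a run and $m$ is a time. An agent's local state consists of its initial state and the send and receive events of each round so far, so it determines the time. The points at which $i$ has a given local state form an *$i$-class*, and $K_i\varphi$ says that $\varphi$ holds throughout the current $i$-class. The temporal operators move along the current run, and $\exists x$ ranges over all strings.

Each run comes with an encoding of messages as strings, which interprets $[\mathbf m]=s$ and $s\sqsubseteq s'$. Agent names and nonces encode themselves in every run.

The runs are partitioned into *cells*, each with a probability measure. The formula $\Pr_i(\varphi)\ge\alpha$ refers to the measure on the current cell, conditioned on $i$'s current local state. For this to be defined, the conditioning events must have positive probability and formulas must define measurable sets of runs. We assume both throughout.

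Let $K_i^0\varphi$ abbreviate $K_i(\Pr_i(\varphi)\ge1)$, and put
$$B_i\varphi \;=\; K_i^0(\mathit{good}\Rightarrow\varphi).$$
Thus $B_i\varphi$ says that, in every cell, the part of the current $i$-class where $\mathit{good}\wedge\neg\varphi$ holds has probability 0. Its truth value is constant on the class, and depends on $\varphi$ only through the values of $\varphi$ on the class.

Two formulas are *equivalent* if they agree at all points of all systems.

### 2.2 BAN formulas

Every BAN formula $F$ consists of a *prefix* of operators of the form $i\ \mathbf{believes}$ and $i\ \mathbf{controls}$, followed by a *basic* formula $A$. A basic formula is an assertion about seeing, saying, keys, or freshness. We write $n$ for the length of the prefix, and $c$ for the number of occurrences of $\mathbf{controls}$ in it. In asymptotic bounds we take $n\ge1$.

HMP's translation $F^T$ treats the prefix as follows:
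$$
\begin{aligned}
(i\ \mathbf{believes}\ F)^T&=\neg K_i^0\neg\mathit{good}\ \wedge\ B_iF^T,\\
(i\ \mathbf{controls}\ F)^T&=B_iF^T\Leftrightarrow F^T.
\end{aligned}
$$
Note that $\neg K_i^0\neg\mathit{good}$ is equivalent to $\neg B_i\mathit{false}$.

We leave the translations of basic formulas, and the messages inside them, unchanged. Their size is bounded by a constant that depends only on the number of agents and on HMP's freshness parameter. The only one whose form matters here is
$$(i\ \mathbf{sees}\ \nu)^T=K_i\,\mathsf{extract}_i(\nu),$$
where $\nu$ is a nonce.

In $\mathcal L$, each $\mathbf{controls}$ makes four copies of its argument. Thus $|F^T|=O(n4^c)$, and $F^T$ contains $4^c$ copies of $A^T$.

## 3 Shortening the Translation

### 3.1 Any number of agents

Beliefs can be false, but in good runs they are false only with probability 0. Write $\varphi\doteq\psi$ if, in every system, for every cell and time, the runs of that cell in which $\mathit{good}\wedge\neg(\varphi\Leftrightarrow\psi)$ holds at that time have probability 0. Boolean connectives respect $\doteq$. Moreover, if $\varphi\doteq\psi$, then $B_j\varphi$ and $B_j\psi$ are equivalent for every agent $j$.

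**Lemma 1.** $(B_i\varphi\Rightarrow\varphi)\doteq\mathit{true}$.

*Proof.* Fix a cell and a time. The local states of $i$ divide the cell into events of positive probability, so there are countably many such events. On each of them $B_i\varphi$ is constant, and if it is true, then $\mathit{good}\wedge\neg\varphi$ has probability 0 there. Hence $\mathit{good}\wedge B_i\varphi\wedge\neg\varphi$ defines a countable union of null sets. ∎

It follows that half of the biconditional can be dropped inside a belief operator.

**Theorem 2.** *For every BAN formula $F$, there is a formula of $\mathcal L$ of size $O(n2^c)$ that is equivalent to $F^T$.*

*Proof.* Define $F^\circ$ in the same way as $F^T$, except that
$$(i\ \mathbf{controls}\ F)^\circ=F^\circ\Rightarrow B_iF^\circ.$$
Then $|F^\circ|=O(n2^c)$. By Lemma 1 and induction, $F^\circ\doteq F^T$. Consequently, $B_jF^\circ$ is equivalent to $B_jF^T$, and $F^\circ$ is equivalent to $F^T$ whenever $F$ does not begin with $\mathbf{controls}$.

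Now write $F=F_0$ and $F_{j-1}=i_j\ \mathbf{controls}\ F_j$ for $j=1,\dots,h$, where $F_h$ does not begin with $\mathbf{controls}$. Put $\psi_j=B_{i_j}F_j^\circ$ for $j\le h$, and $\psi_{h+1}=F_h^\circ$. Then $F^T$ is equivalent to
$$\psi_1\Leftrightarrow(\psi_2\Leftrightarrow\cdots(\psi_h\Leftrightarrow\psi_{h+1})\cdots),$$
and $|\psi_j|=O(n2^{c-j})$.

Since $\Leftrightarrow$ is associative and commutative, we may combine the $\psi_j$ along any binary tree. As $\sum_{j\ge1}(j+1)^{-2}<1$, Kraft's inequality provides a tree in which $\psi_j$ has depth at most $\lceil2\log_2(j+1)\rceil$. Expanding the biconditionals then makes at most $2(j+1)^2$ copies of $\psi_j$. The total size is $O\big(n2^c\sum_j(j+1)^22^{-j}\big)=O(n2^c)$. ∎

### 3.2 One or two agents

With one agent, nesting adds almost nothing.

**Proposition 3.** *If the prefix of $F$ names only one agent, then $F^T$ is equivalent to a formula of $\mathcal L$ of size $O(1)$.*

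*Proof.* Let $i$ be the agent. It suffices to show that the Boolean combinations of $A^T$, $B_iA^T$, and $B_i\neg A^T$ are closed under $B_i$, up to equivalence. On an $i$-class, such a combination coincides with one of $A^T$, $\neg A^T$, $\mathit{true}$, and $\mathit{false}$. Which one it is depends only on the values of $B_iA^T$ and $B_i\neg A^T$. Finally, $B_i\mathit{true}$ is valid, and $B_i\mathit{false}$ is equivalent to $B_iA^T\wedge B_i\neg A^T$. ∎

With two agents, we can adapt the abbreviation technique of Ferrante and Rackoff [5]. The idea is to guess the truth values of all of one agent's beliefs, and to check them with a single occurrence of that agent's belief operator. The agent's own beliefs do not change within its class, so only the other agent's beliefs require a recursive call.

**Theorem 4.** *If the prefix of $F$ names at most two agents, then $F^T$ is equivalent to a formula of $\mathcal L^{\Leftrightarrow}$ of size $O(n^2)$.*

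*Proof.* Call the agents 1 and 2. By sharing subformulas, present $F^T$ as a sequence of formulas $g_1,\dots,g_N$, called *gates*, where $N=O(n)$ and $g_N$ is equivalent to $F^T$. Each $g_s$ is of one of three kinds: it is $A^T$, or a Boolean function of at most two earlier gates, or $B_ig_{s'}$ with $s'<s$. In the last case we call it an *$i$-gate*.

We use string variables as Boolean variables, writing $x$ for the formula $[1]=x$. This is true of one string and false of all others, independently of the point. Similarly, choose distinct nonces $\nu_1,\dots,\nu_N$ and write $\sigma_s(z)$ for $[\nu_s]=z$.

Let $\bar x$ and $\bar y$ be $N$-tuples of variables. Let $\mathrm{Loc}(\bar y)$ say that $y_s\Leftrightarrow A^T$ if $g_s$ is $A^T$, and that $\bar y$ satisfies the defining equation of every Boolean gate.

We construct formulas $\Phi^i_d(\bar x)$, for $0\le d\le N$, with the following property:

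> $\Phi^i_d(\bar x)$ holds at a point iff, for every $i$-gate $g_s$ with $s\le d$, the value of $x_s$ is the truth value of $g_s$ at that point.

Take $\Phi^i_0=\mathit{true}$. For $d>0$, let $S$ be the set of indices $s\le d$ of $i$-gates, and put
$$\Psi(\bar x,\bar y)=\Phi^{3-i}_{d-1}(\bar y)\wedge\mathrm{Loc}(\bar y)\wedge\bigwedge_{s\in S}(y_s\Leftrightarrow x_s).$$
Define $\Phi^i_d(\bar x)$ to be
$$
\forall z\Big[\bigvee_{s\in S}\sigma_s(z)\ \Rightarrow\ \Big(\bigvee_{s\in S}(\sigma_s(z)\wedge x_s)\ \Leftrightarrow\ B_i\,\exists\bar y\,\big(\Psi(\bar x,\bar y)\wedge\bigvee_{s\in S}(\sigma_s(z)\wedge y_{s'})\big)\Big)\Big].
$$
This is equivalent to the conjunction, over $s\in S$, of
$$x_s\Leftrightarrow B_i\,\exists\bar y\,(\Psi(\bar x,\bar y)\wedge y_{s'}).\tag{1}$$

Fix a point and $s\in S$, and suppose that $x_q$ has the correct value for every $q\in S$ with $q<s$. These values are then correct throughout the current $i$-class.

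At each point of that class, $\Psi(\bar x,\bar y)$ has a solution $\bar y$. To obtain one, copy $\bar x$ on $S$, give the other belief gates their true values, and compute the remaining entries as $\mathrm{Loc}$ requires. Moreover, by the property of $\Phi^{3-i}_{d-1}$ and induction on $q$, every solution has the correct value of $y_q$ for all $q<s$.

Hence $\exists\bar y\,(\Psi\wedge y_{s'})$ agrees with $g_{s'}$ throughout the class, and (1) says exactly that $x_s$ is correct. Induction on $s\in S$ now gives the required property.

Each $\Phi^i_d$ consists of one copy of $\Phi^{3-i}_{d-1}$ and $O(N)$ further nodes. So
$$\exists\bar x\,\big(\Phi^1_N(\bar x)\wedge\Phi^2_N(\bar x)\wedge\mathrm{Loc}(\bar x)\wedge x_N\big)$$
has size $O(n^2)$, and it is equivalent to $F^T$. ∎

This construction would make two recursive calls if there were a third agent. It would also make two if the biconditional in front of $B_i$ had to be expanded. We show next that, in both cases, exponential growth cannot be avoided.

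## 4 Lower Bounds

### 4.1 Silent systems

Call a system *silent* if it satisfies the following conditions.

- It has finitely many runs, each of which forms a cell by itself.
- No message is ever sent or received, and all primitive propositions, including $\mathit{good}$, are always true.
- Each agent's initial state consists of the public keys, its own private key, and finitely many nonces.
- All runs use the same keys and the same free encoding. That is, pairing and encryption are injective, and their ranges are disjoint from each other and from the atomic messages.
- The predicate $\mathsf{extract}$ has HMP's Dolev–Yao interpretation. In this setting, $\mathsf{extract}_i(\mathbf m)$ holds iff $\mathbf m$ can be built by pairing and encryption from agent names, formulas, and the items in $i$'s initial state.

Silent systems meet all the hypotheses of HMP's soundness theorem; honesty, in particular, holds vacuously. We say that a formula $\varphi$ without free variables *expresses* $F$ if it agrees with $F^T$ at time 0 in all silent systems. This is much weaker than equivalence, and it is all that our lower bounds assume.

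It is convenient to work with Kripke structures. A *structure* consists of a finite set $W$ of worlds, a partition of $W$ into $i$-classes for each agent $i$ under consideration, and a set $Z\subseteq W$ that is a union of $j$-classes for a designated agent $j$. For $X\subseteq W$, let $\Diamond_iX$ be the union of the $i$-classes that meet $X$, and put
$$D_iX=\Diamond_iX\setminus X.$$

Let $T$ be the set of *parameters*, that is, of pairs consisting of a time and an assignment of strings to variables. If the runs of a system are indexed by $W$, then every formula defines a function $W\times T\to\{0,1\}$.

Call an operator *pointwise* if its value at $(w,t)$ is determined by $t$ and by the values of its arguments on $\{w\}\times T$, by a rule that does not depend on $w$. The connectives, the quantifiers, and the temporal operators are all pointwise. In a silent system, so is $\Pr_i(\cdot)\ge\alpha$, which is either the identity or constantly true. Apart from $\Leftrightarrow$, each of these operators is monotone or antitone in each argument.

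A *Kripke formula* is built with these pointwise operators and the operators $\Diamond_i$, starting from the atom $Z$ and from *rigid atoms*. A rigid atom may be any function of $t$ that does not depend on $w$. The *weight* of a Kripke formula is the total number of occurrences of $Z$ and of the operators $\Diamond_i$.

**Lemma 5.** *Given a structure, a nonce $\nu$, and a formula $\varphi$ of $\mathcal L^{\Leftrightarrow}$, there is a silent system with runs indexed by $W$ such that the following hold.*

*(a) The formula $\varphi$ defines the same function as a Kripke formula of weight at most $|\varphi|$. That formula uses $\Leftrightarrow$, quantifiers, or temporal operators only where $\varphi$ does.*

*(b) The translation of $j\ \mathbf{sees}\ \nu$ fails exactly on $Z$. If $F^T$ fails exactly on $X$, then $(i\ \mathbf{believes}\ F)^T$ fails exactly on $\Diamond_iX$, and $(i\ \mathbf{controls}\ F)^T$ fails exactly on $D_iX$.*

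*Proof.* For every agent $i$ of the structure and every $i$-class, choose a different nonce that is not $\nu$ and does not occur in $\varphi$. In run $w$, give $i$ the nonce of its class, and also give $\nu$ to $j$ if $w\notin Z$. Other agents receive no nonces. Record $w$ in the environment state.

For agents of the structure, $K_i$ now acts as $\neg\Diamond_i\neg$. For any other agent, a formula $K_i\psi$ does not depend on the run, and can be replaced by a rigid atom. By the choice of nonces, every atomic subformula of $\varphi$ is either independent of the run or true exactly outside $Z$. This proves (a).

For (b), note that in a silent system $B_i$ coincides with $K_i$, and $\neg K_i^0\neg\mathit{good}$ is true. Also, $K_i\psi\Leftrightarrow\psi$ fails exactly where $\psi$ holds and $K_i\psi$ does not. ∎

A Kripke formula is *local* if it is $Z$ or has the form $\Diamond_i\psi$. Its *owner* is $j$ in the first case and $i$ in the second. A local formula is constant on each of its owner's classes. The *components* of a formula are its maximal local subformulas, counted by occurrence.

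We say that a formula *agrees* at $w$ and $w'$ if it has the same value at $(w,t)$ and $(w',t)$ for every $t$. Likewise, "constant" will mean constant for each $t$. A formula is obtained from its components and rigid atoms by pointwise operators, so *it agrees at two worlds whenever all of its components do*. This fact and monotonicity are all that we use about quantifiers and time.

### 4.2 Three agents

Fix $s,c\ge0$, and let $N=s+c$. Call a level $k$ *plain* if $1\le k\le s$, and a *fork* if $s<k\le N$. Define $G_0=3\ \mathbf{sees}\ \nu$ and
$$
G_k=\begin{cases}
3\ \mathbf{believes}\ 1\ \mathbf{believes}\ G_{k-1}&\text{if $k$ is plain,}\\
3\ \mathbf{believes}\ 2\ \mathbf{controls}\ 1\ \mathbf{believes}\ G_{k-1}&\text{if $k$ is a fork.}
\end{cases}
$$
The prefix of $G_N$ has length $2s+3c$ and contains $c$ occurrences of $\mathbf{controls}$.

The structure has two kinds of worlds. We name the classes of agents 1, 2, and 3 with the letters $P$, $Q$, and $R$, respectively.

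- For $0\le k\le N$, there are two *links*, $\ell_k^0$ and $\ell_k^1$. The link $\ell_k^e$ lies in $P_{k+1}^e$ and in $R_k^e$. The two links together form a 2-class.
- For $1\le k\le N$, there are *inner worlds* of level $k$, named by triples of bits. The world $e_1e_2e_3$ lies in $P_k^{e_1}$, $Q_k^{e_2}$, and $R_k^{e_3}$. A plain level has the worlds $000$ and $111$. A fork has the worlds
$$000,\quad 001,\quad 110,\quad 111,\quad 011.$$

Let $Z=R_0^1=\{\ell_0^1\}$.

The important world of a fork is $011$. To agent 1 it looks like $000$, and to agent 2 it looks like $110$. Intuitively, to tell it apart from both, a formula has to consult both agents.

**Lemma 6.** *Let $X_k$ be the set on which $G_k^T$ fails. Among the classes $R_j^e$ with $j\ge k$, the set $X_k$ contains $R_k^1$ and is disjoint from the others.*

*Proof.* For $k=0$, this is the definition of $Z$. Let $k\ge1$. The class $P_j^e$ consists of $\ell_{j-1}^e$ and inner worlds of level $j$. So, by induction, $P_k^1$ is the only class $P_j^e$ with $j\ge k$ that meets $X_{k-1}$.

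Let $U$ be the union of the classes $R_j^e$ with $j\ge k$. Then $U\cap\Diamond_1X_{k-1}$ consists of the inner worlds of level $k$ whose first bit is 1.

If $k$ is plain, this set is $\{111\}$. If $k$ is a fork, it is $\{110,111\}$. In that case, since $U$ is also a union of 2-classes,
$$U\cap D_2\Diamond_1X_{k-1}=Q_k^1\setminus\{110,111\}=\{011\}.$$
In both cases we obtain a single world of $R_k^1$, and applying $\Diamond_3$ finishes the proof. ∎

Let $\approx_k$ be the equivalence relation that identifies $\ell_j^0$ with $\ell_j^1$ for each $j\ge k$, identifies all the inner worlds of level $j$ for each $j>k$, and identifies nothing else. Put
$$\theta_0=1,\qquad\theta_k=\begin{cases}\theta_{k-1}+1&\text{if $k$ is plain,}\\2\theta_{k-1}&\text{if $k$ is a fork.}\end{cases}$$

**Lemma 7.** *For $0\le k\le N$, every Kripke formula of weight less than $\theta_k$ agrees at any two $\approx_k$-equivalent worlds.*

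*Proof.* We use induction on $k$. A formula of weight 0 does not depend on the world, which settles the case $k=0$.

For $k\ge1$, we use a subinduction on the formula. The claim is clear for $Z$ and for rigid atoms, and pointwise operators preserve it. So consider $\Diamond_i\psi$, of weight less than $\theta_k$. By the subinduction, the claim holds for $\psi$ and for its components.

Suppose that two $\approx_k$-equivalent worlds lie in different $i$-classes. These classes form one of the pairs $(P_j^0,P_j^1)$, $(Q_j^0,Q_j^1)$, $(R_j^0,R_j^1)$ with $j>k$, or the pair $(R_k^0,R_k^1)$. In the first three cases, the two classes meet the same $\approx_k$-classes, so $\Diamond_i\psi$ agrees on them.

It remains to compare $R_k^0$ and $R_k^1$. It suffices to match each world of either class with a world of the other at which $\psi$ agrees with it. The two links match each other.

If $k$ is plain, then $\psi$ has weight less than $\theta_{k-1}$. Since $000\approx_{k-1}111$, these worlds match, and we are done.

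Suppose that $k$ is a fork. A component of $\psi$ owned by agent 3 agrees at $\ell_k^0$ and $\ell_k^1$, so it is constant on $R_k^0\cup R_k^1$. Therefore all components agree at $000$ and $001$, and all agree at $110$ and $111$.

This leaves $011$. Since $\psi$ has weight less than $2\theta_{k-1}$, at most one of its components has weight at least $\theta_{k-1}$. By the main induction, the other components are constant on the inner worlds of level $k$. If there is such a component and its owner is agent 1, then all components agree at $011$ and $000$. Otherwise, all components agree at $011$ and $110$. Either way, $011$ has a match in $R_k^0$. ∎

**Theorem 8.** *Every formula of $\mathcal L^{\Leftrightarrow}$ that expresses $G_N$ has size at least $(s+1)2^c$.*

*Consequently, suppose that there are at least three agents and that $n\ge4c$. Over BAN formulas $F$ whose prefix has length at most $n$ and $c$ occurrences of $\mathbf{controls}$, the worst-case size of a shortest formula equivalent to $F^T$ is $\Theta(n2^c)$, both in $\mathcal L$ and in $\mathcal L^{\Leftrightarrow}$.*

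*Proof.* Let $\varphi$ express $G_N$, and take the system given by Lemma 5. By Lemma 6, $\varphi$ is true at $\ell_N^0$ and false at $\ell_N^1$ at time 0. By Lemma 7, the corresponding Kripke formula has weight at least $\theta_N=(s+1)2^c$. Hence $|\varphi|\ge(s+1)2^c$.

For the second statement, take $s=\lfloor(n-3c)/2\rfloor$, so that $s+1\ge n/8$. The upper bound is Theorem 2. ∎

### 4.3 Two agents

By Theorem 4, a lower bound for two agents in $\mathcal L$ must exploit the absence of $\Leftrightarrow$. We do so by tracking inequalities between truth values, rather than just equalities.

Define $H_0=1\ \mathbf{sees}\ \nu$, and let $H_{k+1}$ be
$$1\ \mathbf{believes}\ 2\ \mathbf{controls}\ 2\ \mathbf{controls}\ 1\ \mathbf{controls}\ 1\ \mathbf{controls}\ 2\ \mathbf{believes}\ 2\ \mathbf{controls}\ H_k.$$
The prefix of $H_N$ has $n=7N$ and $c=5N$.

Let $Z_k$ be the set on which $H_k^T$ fails. By Lemma 5, $Z_0=Z$ and
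$$Z_{k+1}=\Diamond_1D_2D_2D_1D_1\Diamond_2D_2Z_k.$$
To simplify this, write $\neg X$ for $W\setminus X$. For every $X$, the definitions give
$$\Diamond_iD_iX=\Diamond_iX\cap\Diamond_i\neg X,\qquad D_iD_iX=D_i\neg X.$$
If $X$ is a union of $j$-classes, they also give
$$\Diamond_jD_iX=\Diamond_j\Diamond_iX\setminus X,\qquad D_jD_iX=D_j\Diamond_iX.$$
Put $Y_k=\Diamond_2D_2Z_k=\Diamond_2Z_k\cap\Diamond_2\neg Z_k$ and $V_k=\neg\Diamond_1\neg Y_k$. Then
$$D_2D_2D_1D_1Y_k=D_2D_2D_1\neg Y_k=D_2D_2\Diamond_1\neg Y_k=D_2V_k,$$
and therefore
$$Z_{k+1}=\Diamond_1\Diamond_2V_k\setminus V_k.\tag{2}$$

We describe the structure as a bipartite graph. Its vertices are the classes of the two agents, and its edges are the worlds. A local formula can then be viewed as a function of its owner's vertices and of the parameter.

For each level $0\le k\le N$, there are three *groups* of vertices. Agent 1 has the group $\mathbf a_k=\{a_k^0,a_k^1,a_k^2\}$, and agent 2 has the groups $\mathbf b_k=\{b_k^0,b_k^1,b_k^2\}$ and $\mathbf f_k=\{f_k^0,f_k^1\}$. The edges are as follows, with the last column omitted when $k=0$.

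| Vertex | Neighbors in $\mathbf b_k$ | Neighbors in $\mathbf f_k$ | Neighbors in $\mathbf f_{k-1}$ |
|---|---|---|---|
| $a_k^0$ | $b_k^0,\ b_k^1$ | $f_k^0,\ f_k^1$ | $f_{k-1}^0$ |
| $a_k^1$ | $b_k^1$ | $f_k^1$ | $f_{k-1}^0,\ f_{k-1}^1$ |
| $a_k^2$ | $b_k^1,\ b_k^2$ | $f_k^0,\ f_k^1$ | $f_{k-1}^0,\ f_{k-1}^1$ |

Let $Z$ be the union of the classes $a_0^1$ and $a_0^2$.

Intuitively, information can pass from level $k$ to level $k+1$ only by singling out the middle vertex $a_k^1$. The next lemma shows that the BAN formulas do single it out. The one after it shows that this cannot be done without doubling the weight.

**Lemma 9.** *For $0\le k\le N$, the vertices of agent 1 at levels $k$ and above that lie in $Z_k$ are exactly $a_k^1$ and $a_k^2$. If $k\ge1$, then $a_{k-1}^1$ does not lie in $Z_k$.*

*Proof.* The case $k=0$ is the definition of $Z$. Assume the claim for some $k<N$.

The set $Y_k$ consists of the vertices of agent 2 that have one neighbor in $Z_k$ and one outside it. The set $V_k$ consists of the vertices of agent 1 all of whose neighbors lie in $Y_k$.

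Each of $b_k^1$, $f_k^1$, and $f_{k-1}^0$ is adjacent to both $a_k^0$ and $a_k^2$. The vertex $f_{k-1}^1$ is adjacent to both $a_{k-1}^1$ and $a_k^1$. Hence $a_k^1$ lies in $V_k$. No other vertex at a level $j\ge k$ does, because $b_j^0$ and $b_j^2$ lie outside $Y_k$, and so does $b_j^1$ if $j>k$.

By (2), $Z_{k+1}$ consists of the vertices of agent 1 outside $V_k$ that share a neighbor with a vertex of $V_k$. In particular, it does not contain $a_k^1$. A vertex of agent 1 at level $k+1$ or above shares neighbors only with vertices at level $k$ or above. So it lies in $Z_{k+1}$ iff it is adjacent to $f_k^1$, that is, iff it is $a_{k+1}^1$ or $a_{k+1}^2$. ∎

Call $\mathbf a_j$ and $\mathbf b_j$ for $j\ge k$, and $\mathbf f_j$ for $j\ge k-1$, the *$k$-groups*.

**Lemma 10.** *Consider either the Kripke formulas without $\Leftrightarrow$, or the Kripke formulas without quantifiers and temporal operators. For $0\le k\le N$, every local formula of that kind with weight less than $2^k$ is constant on each of its owner's $k$-groups.*

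*Proof.* There are no local formulas of weight 0, so the claim holds for $k=0$. Assume it for some $k<N$.

Call a formula *light* if its weight is less than $2^k$, and *heavy* otherwise. Write $u\approx v$ if $u=v$ or if $u$ and $v$ belong to the same $k$-group. Abbreviate $a_k^e$, $b_k^e$, and $f_{k-1}^e$ by $a^e$, $b^e$, and $f^e$. When $k=0$, all references to $f^0$ and $f^1$ should be ignored.

**Formulas without $\Leftrightarrow$.** Let $\eta$ be a function of one agent's vertices and the parameter. Write $u\preceq_\eta v$ if $\eta(u,t)\le\eta(v,t)$ for all $t$. Call $\eta$ *tame* if it is constant on each of its owner's $(k+1)$-groups and satisfies the following condition.

- If the owner is 1, then $a^0\preceq_\eta a^1\preceq_\eta a^2$ or $a^2\preceq_\eta a^1\preceq_\eta a^0$.
- If the owner is 2, then both of the following hold:
  - (i) $b^0\preceq_\eta b^1$, or both $b^2\preceq_\eta b^1$ and $f^1\preceq_\eta f^0$;
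  - (ii) $b^1\preceq_\eta b^0$, or both $b^1\preceq_\eta b^2$ and $f^0\preceq_\eta f^1$.

Negation reverses $\preceq_\eta$, and so preserves tameness. It suffices to show, by induction on formulas, that every local formula of weight less than $2^{k+1}$ is tame. The atom $Z$ is tame by inspection.

Let $\chi=\Diamond_i\psi$ have weight less than $2^{k+1}$. Then $\psi$ has at most one heavy component, and that component is tame by induction. Since $\Leftrightarrow$ is not used, $\psi$ is monotone or antitone in it. Let $\eta$ be the component or its negation, chosen so that $\psi$ is monotone in $\eta$. If there is no heavy component, let $\eta$ be a constant function on the vertices of agent $3-i$.

*Case 1: $\eta$ is owned by $i$.* We claim that $u\approx u'$ and $u\preceq_\eta u'$ imply $u\preceq_\chi u'$.

Obtain $\chi'$ from $\chi$ by replacing the heavy component with the rigid atom that gives its values at $u$. This lowers the weight by at least $2^k$, so $\chi'$ is light. For every $t$,
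$$\chi(u,t)=\chi'(u,t)=\chi'(u',t)\le\chi(u',t).$$
The middle equality is the hypothesis for $k$, and the inequality follows from monotonicity. This proves the claim. Tameness only requires inequalities between $\approx$-equivalent vertices, so $\chi$ inherits it from $\eta$.

In the remaining two cases, $\eta$ is owned by agent $3-i$, and we use the following matching principle.

> (M) Suppose that $u\approx u'$, and that for every neighbor $v$ of $u$ there is a neighbor $v'$ of $u'$ with $v\approx v'$ and $v\preceq_\eta v'$. Then $u\preceq_\chi u'$.

Indeed, all light components agree at the edges $uv$ and $u'v'$, so monotonicity gives $\psi(uv,t)\le\psi(u'v',t)$ for all $t$.

Consider any $(k+1)$-group of agent $i$ other than $\mathbf f_k$. All of its vertices have neighbors in the same groups, and these are $(k+1)$-groups, on which $\eta$ is constant. So $\chi$ is constant on it, by (M). We check the rest of the definition of tameness for each agent in turn.

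*Case 2: $i=1$, and $\eta$ is owned by 2.* Each of $a^0$, $a^1$, and $a^2$ has a neighbor in $\mathbf f_k$, where $\eta$ is constant, so these neighbors can always be matched. The remaining neighbors are
$$a^0:\ b^0,b^1,f^0;\qquad a^1:\ b^1,f^0,f^1;\qquad a^2:\ b^1,b^2,f^0,f^1.$$
Apply condition (i) for $\eta$. If $b^0\preceq_\eta b^1$, then (M) gives $a^0\preceq_\chi a^1\preceq_\chi a^2$. If $b^2\preceq_\eta b^1$ and $f^1\preceq_\eta f^0$, then it gives $a^2\preceq_\chi a^1\preceq_\chi a^0$.

*Case 3: $i=2$, and $\eta$ is owned by 1.* Both vertices of $\mathbf f_k$ have neighbors in $\mathbf a_{k+1}$, where $\eta$ is constant, and both are adjacent to $a^0$ and $a^2$. The only other neighbor is $a^1$, and we have $a^1\preceq_\eta a^0$ or $a^1\preceq_\eta a^2$. By (M), $\chi$ is constant on $\mathbf f_k$.

The only neighbor of $b^0$ is also a neighbor of $b^1$. Hence $b^0\preceq_\chi b^1$, and $\chi$ satisfies (i).

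For (ii), suppose first that $a^2\preceq_\eta a^1\preceq_\eta a^0$. Then (M) gives $b^1\preceq_\chi b^0$. Suppose instead that $a^0\preceq_\eta a^1\preceq_\eta a^2$. Then (M) gives $b^1\preceq_\chi b^2$. It also gives $f^0\preceq_\chi f^1$, because the only neighbor of $f^0$ that is not adjacent to $f^1$ is $a^0$, which can be matched with $a^1$. So $\chi$ is tame.

**Formulas without quantifiers and temporal operators.** Here we can fix the parameter $t$, and all pointwise operators become Boolean functions. Now call $\eta$ tame if it is constant on its owner's $(k+1)$-groups and, in its owner's group $\mathbf a_k$ or $\mathbf b_k$, its value at the middle vertex equals its value at one of the other two. Again $Z$ is tame.

Let $\chi=\Diamond_i\psi$ have weight less than $2^{k+1}$. Let $\eta$ be the heavy component of $\psi$, or a constant function as before if there is none.

If $\eta$ is owned by $i$, the argument of Case 1 shows that $u\approx u'$ and $\eta(u)=\eta(u')$ imply $\chi(u)=\chi(u')$. So $\chi$ is tame.

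Otherwise, the value of $\psi$ on the edges between any two given $k$-groups is a function of the value of $\eta$. As before, it follows that $\chi$ is constant on its owner's $(k+1)$-groups other than $\mathbf f_k$.

Suppose that $i=2$. Since $\eta(a^1)$ equals $\eta(a^0)$ or $\eta(a^2)$, the edges from $a^1$ to $f_k^1$ and to $b^1$ have no effect on $\chi$. Hence $\chi$ is constant on $\mathbf f_k$, and $\chi(b^1)=\max(\chi(b^0),\chi(b^2))$. So $\chi$ is tame.

Suppose that $i=1$. Every neighbor of $a^1$ is a neighbor of $a^2$, so $\chi(a^1)\le\chi(a^2)$. Tameness can therefore fail only if $\chi(a^1)=0$ and $\chi(a^0)=\chi(a^2)=1$. If $\chi(a^1)=0$, then $\psi$ is false on all edges from $\mathbf a_k$ to $b^1$, to $\mathbf f_{k-1}$, and to $\mathbf f_k$ (on which $\eta$ is constant). So $\psi$ would have to be true on both $a^0b^0$ and $a^2b^2$. Then $\eta(b^1)$ would differ from both $\eta(b^0)$ and $\eta(b^2)$, contradicting the tameness of $\eta$. ∎

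**Theorem 11.** *Every formula of $\mathcal L$ that expresses $H_N$ has size at least $2^N=2^{c/5}$. The same bound holds for formulas of $\mathcal L^{\Leftrightarrow}$ that use neither quantifiers nor temporal operators.*

*Proof.* Let $\varphi$ be such a formula, and take the system given by Lemma 5. By Lemma 9, $\varphi$ has different values at the worlds $a_N^0b_N^1$ and $a_N^2b_N^1$. If $|\varphi|<2^N$, then by Lemma 10 every component of the corresponding Kripke formula agrees at these worlds. This is a contradiction. ∎

### 4.4 Subtleties in the lower bounds

Silent systems make the probability operators trivial, since each run is its own cell. One might hope that a single prior would help. For three agents it does not.

Put all the runs of Section 4.2 in one cell, with probability proportional to 1 for links and to $\varepsilon>0$ for inner worlds. Then $K_i^0$ and $\Pr_i(\cdot)\ge1$ both coincide with $K_i$, so Lemma 6 is unaffected. Every class of agent 1 or 3 contains exactly one link. Choose $\varepsilon$ so small that, for these two agents and for every threshold $0<\alpha<1$ in $\varphi$, the formula $\Pr_i(\psi)\ge\alpha$ holds iff $\psi$ holds at that link.

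Now count each formula $\Pr_i(\psi)\ge\alpha$ as local, with owner $i$, and let its operator add 1 to the weight. (For agents outside the structure, it is rigid.) Lemma 7 acquires one more case. For agents 1 and 3, the links of the two classes being compared are $\approx_k$-equivalent. For agent 2, both classes lie within one $\approx_k$-class. So the new case holds, and Theorem 8 remains true for systems with a single prior of full support.

Common knowledge, which HMP consider in their discussion of good keys, does not help against Theorem 8 either. Suppose that $c\ge1$, and take any two of the three agents. Any two $\approx_0$-equivalent worlds are connected by a path that uses only those agents' classes. If one of the agents is 2, the path goes through a pair of links. For agents 1 and 3, the whole structure is connected, by way of the world $001$ of a fork. Hence every assertion of common knowledge among two or more agents agrees at $\approx_0$-equivalent worlds. Such assertions can be allowed as additional components without changing the proof of Lemma 7.

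What does help is to change the meaning of jurisdiction. Suppose that $i\ \mathbf{controls}\ F$ is translated as the implication $B_iF^T\Rightarrow F^T$, much as in [9]. BAN's jurisdiction rule remains sound, since $B_j$ is closed under modus ponens. By Lemma 1, the translation of a jurisdiction formula can now be replaced by $\mathit{true}$ under any $B_j$. In particular, putting a further $\mathbf{controls}$ in front of it does not change its meaning. So at most one jurisdiction operator survives in any prefix, and there is an equivalent formula of size $O(n)$. The exponential cost thus comes from the requirement that an authority believe $F$ whenever $F$ is true.

Finally, our bounds concern formulas written out as trees. If subformulas may be shared, the translation of a prefix has linear size. The lower bounds therefore say nothing against a model checker that accepts shared subformulas. They show that such sharing cannot, in general, be simulated efficiently within the logic.

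## 5 Related Work

The translation studied here, and the observation that it is exponential, are due to HMP [7]. We know of no earlier lower bound for it.

The closest lower bounds concern propositional modal logic, and many of them use the formula-size games of Adler and Immerman [1]. Lutz [10] showed that public announcements make modal formulas exponentially shorter. French, van der Hoek, Iliev, and Kooi [6] proved exponential gaps over S5 structures with at least four agents, both for public announcements and for "everybody knows". Van Ditmarsch, Fan, van der Hoek, and Iliev [13] proved a gap between the logic of contingency and basic modal logic, and obtained from their results a gap between modal circuits and modal formulas. Contingency is closely related to our problem: in a silent system, $i\ \mathbf{believes}\ i\ \mathbf{controls}\ F$ says that $i$ knows whether $F$. Our lower bounds differ from these in allowing the competing formula to use quantifiers, time, and probability. Theorems 4 and 11 together show that this difference is substantial, since the formulas $H_N$ are exponentially hard in the propositional epistemic language with $\Leftrightarrow$, but have quadratic size once quantifiers are added.

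Berkholz, Kuske, and Schwarz [4] showed that the biconditional gives exponential savings in the modal logic T, and only polynomial savings in single-agent S5. Pfau [11] studies the choice of Boolean basis for modal logic and CTL, using the games of Hella and Vilander [8]. Theorems 4 and 11 exhibit an exponential effect of the biconditional for two S5 agents in the presence of quantifiers.

The use of a quantifier to merge several occurrences of a subformula is standard in first-order logic; see Ferrante and Rackoff [5]. A refinement attributed to Solovay avoids the biconditional [12], and Avigad [2] uses related ideas to eliminate definitions from proofs. Theorem 4 borrows this technique, adding the observation that, with two agents, one recursive call suffices. Theorems 8 and 11 show that the technique cannot be extended to three agents, and that the biconditional cannot be avoided for two.

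## 6 Conclusion

We have shown that the exponential growth in HMP's translation is forced by their reading of jurisdiction as soon as two agents are involved. With three agents, each jurisdiction operator costs a factor of two in the worst case, and no more than that. With two agents, a primitive biconditional removes the exponential cost.

One gap remains. For two agents in $\mathcal L$, we have placed the cost per jurisdiction operator between $2^{1/5}$ and $2$, but have not determined it.
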